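# Non-Robust Features May Add Up to a Robust Classifier

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that features that are useless under attack one at a time can be far from useless together. In a task with $k$ classes, call a feature *non-robust* if no classifier using it alone beats the chance level $1/k$ against an $\ell_\infty$-bounded adversary. With two classes, or with scalar features, independent non-robust features can be discarded at no cost. In general, discarding them can cost a factor of order $k$. For every $k$ we construct two non-robust features, independent given the label, whose joint robust accuracy is at least $1/80$. No collection of such features exceeds $1/2$. The value $1/2$ is also a sharp threshold: as $k$ grows, two features of robust accuracy $O(1/k)$ can jointly reach every accuracy below it and none above it.

## 1 Introduction

A common explanation of adversarial examples divides the features of the data into robust and non-robust ones. In the model of Tsipras et al. (2019), many weak features are independent given a binary label. Their average predicts the label almost perfectly, but an adversary who defeats each of them also defeats the average. A robust classifier therefore loses nothing by ignoring them. In their Appendix E.1, the authors suggest turning this into a method: test the features individually and keep those that pass.

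Their analysis concerns two classes and scalar features. Most tasks have many classes, and a natural feature, such as a color pixel or a patch, is a vector. This raises two questions. *Can independent features that are each non-robust be pooled into a robust classifier?* And if they can, *how robust can that classifier be?*

**Our contributions.** Pooling already helps with five classes and two planar features. Our main result determines the size of the effect up to a constant: two features that are each *exactly* at chance can have joint robust accuracy bounded away from zero, however many classes there are. Constructions from Ramsey graphs, the classical source of such effects in zero-error information theory, lose logarithmic factors in $k$. Ours removes this loss.

We then allow each feature to beat chance by a constant factor, and find the limiting value exactly. It is $1/2$.

## 2 On the Pooling of Non-Robust Features

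The label $y$ is uniform on $[k]$, where $k\ge2$. A *feature* is a random vector $x$ with class-conditional laws $P_1,\dots,P_k$. Different features are always independent given $y$. For a fixed $\varepsilon>0$, let
$$\mathrm{acc}(x)=\sup_f\ \Pr\big[f(x+\delta)=y\text{ for all }\|\delta\|_\infty\le\varepsilon\big],$$
where $f$ ranges over deterministic Borel classifiers. We call $x$ *non-robust* if $\mathrm{acc}(x)=1/k$. The weak features $\mathcal N(\eta y,1)$ of Tsipras et al., with labels $\pm1$, are non-robust once $\varepsilon\ge\eta$.

**Conflicts.** Two points *conflict* if their distance is at most $2\varepsilon$, so that their $\varepsilon$-balls meet. Then
$$k\cdot\mathrm{acc}(x)=\sup\sum_c P_c(B_c), \tag{1}$$
where the supremum is over Borel sets $B_c$ with no conflict between different classes. Indeed, the robustly classified points form such sets, up to null sets. Conversely, we can approximate each $B_c$ by a compact subset and give its $\varepsilon$-neighborhood the label $c$.

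**Without an adversary.** If $\varepsilon=0$ and the classes have densities $p_c$, then $k\cdot\mathrm{acc}(x)=\int\max_c p_c$. This quantity is submultiplicative over features. Two features at chance therefore stay at chance, and two features of accuracy $M/k$ reach at most $M^2/k$.

### 2.1 When non-robust features can be discarded

The following theorem, proved in Appendix A, confirms the usual picture in the settings where it arose.

**Theorem 2.1 (Limits of pooling).**

(a) *Any finite collection of non-robust features has joint robust accuracy at most $1/2$.*

(b) *Let $x$ be non-robust, and suppose that $k=2$ or that $x$ is scalar. Then $\mathrm{acc}(x,x')=\mathrm{acc}(x')$ for every feature $x'$.*

### 2.2 Two non-robust features can be robust together

**A five-class task.** Let $\varepsilon=1$ and $y\in\mathbb Z_5$, and let $a_0,\dots,a_4$ be the points
$$(0,2),\quad(2,0),\quad(1,-2),\quad(-1,-2),\quad(-2,0).$$
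All of them conflict with the origin, and two of them conflict exactly when they are cyclically consecutive. The feature $x$ is $a_y$ or the origin, with equal probability. The feature $x'$ is $a_{2y}$ or the origin, with equal probability.

Each feature is non-robust. If one of the sets in (1) contains the origin, no other class contributes. Otherwise at most two of the five points are used. In both cases the sum is at most $1$.

However, the five points $(a_c,a_{2c})$ have no conflicts, since $c-c'=\pm1$ forces $2c-2c'=\pm2$. The pair thus has robust accuracy at least $1/4>1/5$. This is the pentagon code of Shannon (1956) in a new role.

**From graphs to features.** Consider a finite graph whose vertices, called *symbols*, are split into $k$ classes. There are no edges inside a class, and each class carries a probability distribution. The *weight* of a set of symbols is the sum of their probabilities.

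Put adjacent symbols at distance $2\varepsilon$ and all other distinct symbols at distance $4\varepsilon$. This is a metric, and sending each symbol to its vector of distances embeds it isometrically in $\ell_\infty$. By (1), the resulting feature has robust accuracy $\alpha/k$, where $\alpha$ is the largest weight of an independent set.

If $\alpha\le M$, we can make the feature non-robust by *blanking* it. Give each class a new symbol of probability $1-1/M$, adjacent to all symbols of the other classes, and divide the old probabilities by $M$. An independent set containing a new symbol lies in one class. Every other independent set has weight at most $\alpha/M\le1$.

In the five-class task we may now replace the pentagon and its complement by any graph on $[k]$ and its complement. If their independence numbers are $\alpha$ and $\omega$, the same classifier has robust accuracy $1/(\alpha\omega)$. Ramsey graphs give $\Omega(1/\log^2k)$, and Ramsey's theorem shows that no graph gives a constant. Our main theorem avoids this obstruction.

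**Theorem 2.2 (From chance to a constant).** *For every $k$ there are two non-robust features $x,x'$ with $\mathrm{acc}(x,x')\ge1/80$.*

**The construction.** A *lift* is a graph with equal parts $V_1,\dots,V_k$ whose edges form one perfect matching between every two parts. Two sets of vertices *touch* if an edge joins them. We take a suitable lift of large girth and define two features.

- The *pointer* consists of two independent uniform vertices of $V_y$. Pointers of different classes are adjacent if they touch.
- The *table* is a random subset of $V_y$, containing each vertex independently with probability $0.49^2$. Tables of different classes are adjacent if they do *not* touch.

Call an input *protected* if its pointer lies inside its table. If the pointers of two protected inputs touch, then so do their tables. Hence protected inputs of different classes never conflict in both features, and all of them can be classified robustly.

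The difficulty is to show that each feature alone has only independent sets of bounded weight. We do this in Appendix B, and blanking then gives the theorem.

**Many weak features.** The effect persists for identically distributed weak features, as in the model of Tsipras et al.

**Corollary 2.3.** *For every $k$ and $\eta\in(0,1]$ there is a non-robust feature whose class-conditional laws are within $\eta$ in total variation, with the following property. On $d$ independent copies, one classifier has standard accuracy at least $1-e^{-\eta d}$ and robust accuracy at least $(1-2e^{-\eta d/2})/80$.*

## 3 A sharp threshold at one half

Let $a(k,M)$ be the supremum of $\mathrm{acc}(x,x')$ over pairs of features that each have robust accuracy at most $M/k$. So far we have $1/80\le a(k,1)\le1/2$.

For $M>1$, Theorem 2.1 no longer applies. In fact, a Ramsey graph and its complement, with one symbol per class, give $a(k,M)=1$ for some $M=O(\log k)$. For bounded $M$ the ceiling of $1/2$ survives in the limit, and it cannot be lowered.

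**Theorem 3.1 (Sharp threshold).** *There is an absolute constant $C$ such that, for every $M\ge1$,*
$$\frac12-\frac C{\sqrt M}\ \le\ \inf_k a(k,M)\ \le\ \limsup_{k\to\infty}a(k,M)\ \le\ \frac12 .$$

The proof is in Appendix C. The lower bound takes majority votes over many pointers. It requires control of independent sets in a product of many lifts, which we obtain by following the Bethe entropy along a martingale.

## 4 Related work

Ilyas et al. (2019) develop the division into robust and non-robust features. Tsilivis and Kempe (2022) find empirically that the most robust features of a kernel model do not suffice for robust classification. Our notion of non-robustness is stronger than theirs, since it rules out every classifier built on the feature.

Bhagoji et al. (2019) and Pydi and Jog (2020) describe optimal binary robustness through couplings, and Theorem 2.1 is a short application of that approach. For many classes, García Trillos et al. (2023) give a multimarginal formulation, and Dai et al. (2023) relate deterministic classifiers to independent sets, as in (1). To our knowledge, the behavior of this optimum under pooling has not been studied.

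The closest phenomena come from other fields. Alon and Orlitsky (1995) use Ramsey graphs to show that two uses of a channel can carry exponentially more error-free bits than one. Cabello (2013) uses the weighted two-pentagon calculation in the study of quantum contextuality. In the opposite direction, Zhu (2011) proves that the fractional chromatic number of a tensor product equals that of one of its factors. Our product differs from his because its two coordinates share a label.

Several ingredients of our proofs are borrowed. The first-moment bound for lifts follows Bollobás (1981) and Amit et al. (2002). Varying the bias to obtain a junta is due to Dinur and Safra (2005). Bounding a local rule by running it on a random graph appears in Lyons and Nazarov (2011). Pairing a vertex with a function on vertices echoes the exponential graphs of El-Zahar and Sauer (1985).

## 5 Conclusions and future directions

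With many classes, robustness cannot be assessed one feature at a time, even when the features are independent. Discarding those that are at chance can reduce robust accuracy from a constant to $1/k$.

Our results have limits. The features in Theorems 2.2 and 3.1 have dimension growing very rapidly with $k$, and we do not know whether features of bounded dimension can reach constant accuracy. Determinism also matters: in the five-class task, a classifier whose coins are hidden from the adversary beats chance on one feature. Finally, we have not found the best constant in Theorem 2.2, or decided whether pooling can help when $k$ is $3$ or $4$.

## A Proof of Theorem 2.1

A *partial coupling* of finite measures $\mu,\nu$ is a measure on conflicting pairs whose marginals are at most $\mu$ and $\nu$. A *cover* is a pair of Borel sets $Z,Z'$ such that every conflicting pair has its first point in $Z$ or its second in $Z'$. We use Strassen's duality in the following form (see Kellerer, 1984): the largest mass of a partial coupling is attained, and equals the infimum of $\mu(Z)+\nu(Z')$ over covers.

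Let $x$ be non-robust and $c\ne c'$. Applying (1) to the complements of a cover gives $P_c(Z)+P_{c'}(Z')\ge1$. Hence $P_c$ and $P_{c'}$ have a full coupling supported on conflicting pairs.

For (a), take the product of these couplings over the features. The two pooled inputs always conflict, so the robust accuracies on classes $c$ and $c'$ sum to at most $1$. Now average over pairs of classes.

For (b), we first couple all $k$ laws so that the samples $x^1,\dots,x^k$ conflict pairwise. For $k=2$ this was done above. For scalar $x$, the pairwise couplings show that any two quantile functions differ by at most $2\varepsilon$, so the quantile coupling works.

The center $z$ of the bounding box of $x^1,\dots,x^k$ is within $\varepsilon$ of each sample. Draw $(y,x')$ independently of the coupling. Whenever $f$ is robustly correct at $(x^y,x')$, the classifier $f(z,\cdot)$ is robustly correct at $x'$. Since $z$ is independent of $(y,x')$, this has probability at most $\mathrm{acc}(x')$. The reverse inequality is immediate. ∎

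## B Proof of Theorem 2.2 and Corollary 2.3

Let $h$ be the binary entropy in nats. Call $u\in[0,1]^k$ *admissible* if $u_c+u_{c'}\le1$ for all $c\ne c'$ and
$$\sum_{\{c,c'\}\subseteq T}u_cu_{c'}\le\sum_{c\in T}h(u_c)+10^{-3}\qquad\text{for all }T\subseteq[k], \tag{2}$$
where the left sum is over pairs of distinct classes.

**Lemma B.1.** *If $u$ is admissible, then $\sum_cu_c^2\le2.04$, and $\sum_cu_c^{1+\beta}\le3+2/\beta$ for all $\beta\in(0,1]$.*

*Proof.* Since $h(t)\le t\ln(e/t)-t^2/2$, inequality (2) gives
$$\frac12\Big(\sum_{c\in T}u_c\Big)^2\le\sum_{c\in T}u_c\ln(e/u_c)+10^{-3}. \tag{3}$$
Let $S_\theta$ be the sum of the entries that are at least $\theta$. By (3), $S_\theta\le2\ln(e/\theta)+1$. Therefore
$$\sum_cu_c^{1+\beta}=\int_0^1\beta\theta^{\beta-1}S_\theta\,d\theta\le3+2/\beta .$$

For the first bound, sort the entries in decreasing order and drop the zeros. We may assume $\tau=u_2>0$. Then $\tau\le1/2$ and $u_1\le1-\tau$. Let $\lambda$ be the step function taking the value $\ln(e/u_c)$ on consecutive intervals of length $u_c$, for $c=2,3,\dots$, starting from $0$. Then $\sum_{c\ge2}u_c^2=\int e^{1-\lambda}$.

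By (3), $\int_0^s\lambda\ge s^2/2-10^{-3}$ at the breakpoints, and hence between them by convexity. Also $\lambda\ge\ell:=\ln(e/\tau)$. Define $\lambda^*(s)=\ell$ for $s\le2\ell$ and $\lambda^*(s)=s$ afterwards. Then $\int_0^s(\lambda-\lambda^*)\ge-10^{-3}$ throughout the domain of $\lambda$.

Since $e^{1-\lambda}$ is nonincreasing and lies in $[0,1]$, it follows that $\int e^{1-\lambda}(\lambda-\lambda^*)\ge-10^{-3}$. Integrating $e^{1-\lambda^*}\ge e^{1-\lambda}(1+\lambda-\lambda^*)$ now gives
$$\sum_cu_c^2\le(1-\tau)^2+2\tau\ln(e/\tau)+\tau^2/e+10^{-3}.$$
The right side increases with $\tau$ and is below $2.04$ at $\tau=1/2$. ∎

The *density vector* of a set $U$ of vertices in a lift is given by $u_c=|U\cap V_c|/|V_c|$.

**Lemma B.2.** *For all $k$ and $g$ there is a lift of girth greater than $g$ in which every independent set has an admissible density vector.*

*Proof.* Take parts of size $m$ and independent uniform matchings. The numbers of cycles of each length up to $g$ converge to independent Poisson variables (Greenhill et al., 2010). So the girth exceeds $g$ with probability bounded away from zero as $m\to\infty$.

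There are at most $\exp(m\sum_ch(u_c))$ sets with density vector $u$. Each is independent with probability at most
$$\prod_{c<c'}(1-u_c)^{mu_{c'}}\le\exp\Big(-m\sum_{c<c'}u_cu_{c'}\Big).$$
Thus some independent set violates (2) for $T=[k]$ with probability at most $(m+1)^ke^{-m/1000}\to0$. Restricting independent sets to the parts in $T$ gives (2) for all $T$. The perfect matchings give $u_c+u_{c'}\le1$. ∎

The next lemma transfers this bound to tables. Let $\mu_p$ be the law of a subset containing each element independently with probability $p$. Families $F_c\subseteq2^{V_c}$ are *touching* if any two members from different classes touch.

**Lemma B.3.** *For all $k$, $p\in[1/4,1/2)$ and $\delta>0$ there is $g$ with the following property. Let $H,H^*$ be lifts of girth greater than $g$, and let $F_1,\dots,F_k$ be touching families in $H$. Then $H^*$ has a random independent set whose density vector satisfies $\mathbb E u_c\ge\mu_p(F_c)-\delta$ for all $c$.*

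*Proof.* We may assume the families are closed upwards. Put $\delta'=\delta/(2k)$. By the Margulis–Russo formula, the derivative of $q\mapsto\mu_q(F_c)$ is the total influence of $F_c$ at bias $q$. Hence at some $p_c\in[p,1/2]$ the total influence is at most $1/(1/2-p)$.

Friedgut's theorem (Friedgut, 1998; O'Donnell, 2014, §10.3) states that, for biases in $[1/4,1/2]$, a family of total influence at most $A$ is within measure $\delta'$ of a family depending on at most $K(A,\delta')$ coordinates. We obtain sets $J_c\subseteq V_c(H)$ of size at most $K$, and families $\tilde F_c$ depending only on $J_c$, with $\mu_{p_c}(F_c\triangle\tilde F_c)\le\delta'$. Take $g=kK$. Then $J=\bigcup_cJ_c$ induces a forest in $H$.

Let $Z$ be the graph on $\bigcup_c V_c(H^*)\times J_c$ in which two pairs are adjacent if both coordinates are adjacent. A vertex of a lift has at most one neighbor in each part. So both coordinate projections preserve non-backtracking walks.

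Projecting to $J$ shows that $Z$ is a forest whose paths have length less than $g$. Projecting these paths to $H^*$ and using its girth gives two facts.

1. If $j\ne j'$, then $(v,j)$ and $(v,j')$ lie in different components.
2. If $vv'$ is an edge, then $(v,j)$ and $(v',j')$ lie in one component exactly when $jj'$ is an edge.

For each component, draw an independent uniform $\xi\in[0,1]$. Label one side of its bipartition by $\xi$ and the other by $1-\xi$. For $v\in V_c(H^*)$, let $W_v$ be the set of $j\in J_c$ such that $(v,j)$ has label below $p_c$. *Select* $v$ if $W_v\in\tilde F_c$. By fact 1, this has probability $\mu_{p_c}(\tilde F_c)\ge\mu_p(F_c)-\delta'$.

Now fix an edge $vv'$ of $H^*$ between classes $c$ and $c'$. Label the two ends of each matching edge between $V_c(H)$ and $V_{c'}(H)$ by $\xi$ and $1-\xi$, independently over edges. Threshold at $p_c$ and $p_{c'}$ to obtain sets $W\sim\mu_{p_c}$ and $W'\sim\mu_{p_{c'}}$.

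These sets never touch, because $p_c,p_{c'}\le1/2$. So we never have both $W\in F_c$ and $W'\in F_{c'}$. By facts 1 and 2, $(W_v,W_{v'})$ has the law of $(W\cap J_c,W'\cap J_{c'})$. Hence $v$ and $v'$ are both selected with probability at most $2\delta'$.

The selected vertices with no selected neighbor form an independent set. It contains $v$ with probability at least $\mu_p(F_c)-\delta'-2(k-1)\delta'\ge\mu_p(F_c)-\delta$. ∎

**Proof of Theorem 2.2.** Let $p=0.49$ and $\delta=1/(100k)$. Take $g$ from Lemma B.3 and $H=H^*$ from Lemma B.2, and build the pointer and the table on $H$.

The vertices used by an independent set of pointers form an independent set of $H$. The weight of those pointers is therefore at most $\sum_cu_c^2\le2.04$.

An independent set of tables consists of touching families $F_c$, which we may close upwards. A sample of $\mu_{p^2}$ is the intersection of two independent samples of $\mu_p$, so $\mu_{p^2}(F_c)\le\mu_p(F_c)^2$. By the three lemmas and Jensen's inequality, the weight is at most
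$$\sum_c\mu_p(F_c)^2\le\mathbb E\sum_cu_c^2+2k\delta\le2.06 .$$

Blanking with $M=2.1$ makes both features non-robust. With probability at least $p^4/2.1^2>1/80$, neither feature is blank and the input is protected. ∎

**Proof of Corollary 2.3.** Let the feature be the blanked pointer with probability $\eta/2$, the blanked table with probability $\eta/2$, and otherwise a null symbol shared by all classes. Put symbols of different kinds at distance $4\varepsilon$. Each kind contributes at most its own probability to (1), so the feature is non-robust.

Among $d$ copies, both a pointer and a table occur with probability at least $1-2e^{-\eta d/2}$. Protect an input if its first pointer and first table form a protected pair. Two protected inputs of different classes are at distance $4\varepsilon$: either their kinds differ in some copy, or the argument of Section 2.2 applies. We can therefore label their $\varepsilon$-balls correctly.

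Every other clean input lies outside these balls. Unless it is entirely null, it determines its class, and we label it accordingly. ∎

## C Proof of Theorem 3.1

### C.1 The lower bound

For lifts $G$ and $H$, let $G\times H$ be the lift with parts $V_c(G)\times V_c(H)$ and coordinatewise adjacency. The empty product is $K_k$.

**Lemma C.1.** *For every $k$ there is $L$ such that, for all $n$ and $g$, there are lifts $H_1,\dots,H_n$ of girth greater than $g$ with the following property. Let $S\subseteq[n]$ and $U_c\subseteq\prod_{i\in S}V_c(H_i)$. Suppose any two tuples from different sets $U_c$ are non-adjacent in more than $L$ coordinates. Then the densities of the $U_c$ satisfy $u\le2b$ for some admissible $b$.*

*Proof.* Let $I(s,t)$ be the mutual information of two disjoint events of probabilities $s$ and $t$. Then $I(s,t)\le h(s)$. Their joint law avoids an outcome of product probability $st$, so also $I(s,t)\ge-\ln(1-st)\ge st$.

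For a lift $G$ and $T\subseteq[k]$, define the Bethe entropy
$$\mathcal B(p)=\frac1{|V_1(G)|}\Big(\sum_vh(p_v)-\sum_{vv'}I(p_v,p_{v'})\Big),$$
with sums over the vertices and edges of the parts in $T$. On a finite forest, the expression in parentheses is the largest entropy of a random independent set with marginals $p$. This follows from the chain rule, with equality for the Markov law. On forests it is therefore concave.

Fix $\gamma\in(0,1/6)$ with $k^2h(\gamma)+k\gamma\le1/2000$. Let $D(G)$ be the set of $p$ with $p_v\ge\gamma$ at all vertices and $p_v+p_{v'}\le1-\gamma$ on all edges. For a function $\Delta$ on a lift, let $\|\Delta\|^2$ be the sum over parts of the mean of $\Delta^2$.

*Choosing the lifts.* We choose $H_1,H_2,\dots$ in order so that the following holds. Let $G$ be a product of some of $H_1,\dots,H_{i-1}$, and view $p\in D(G)$ as a function on $G\times H_i$. If $\Delta$ has mean zero in the $H_i$ coordinate, then for every $T$,
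$$\nabla^2\mathcal B(p)[\Delta,\Delta]\le\gamma\|\Delta\|^2. \tag{4}$$

Take $H_i$ random with parts of size $m$, and let $\Pi_e$ be the permutation matrix of its matching for the pair of classes $e$. With respect to $\|\cdot\|$, the Hessian is an operator
$$A_0\otimes\mathrm{Id}+\sum_e\big(A_e\otimes\Pi_e+A_e^\top\otimes\Pi_e^\top\big),$$
where the matrices $A_0,A_e$ do not depend on $m$. Bordenave and Collins (2019) prove that the spectrum of such an operator, on functions with mean zero in the second factor, converges in probability in Hausdorff distance. The limit is the spectrum obtained by replacing the $\Pi_e$ with free generators in the regular representation.

The limiting operator is the Bethe Hessian on a graph whose vertices are pairs of a vertex of $G$ and a group element. That graph is a forest, since a non-backtracking walk in it spells a reduced word. By concavity, applied to finitely supported directions, the operator is negative semidefinite.

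So (4) holds with probability tending to one for fixed $G,T,p$. There are finitely many $G$ and $T$, the set $D(G)$ is compact, and the Hessian is continuous in $p$ uniformly in $m$. A finite net gives (4) for all of them at once. The girth exceeds $g$ with probability bounded away from zero, so a suitable $H_i$ exists.

*The martingale.* On the product of the $H_i$ with $i\in S$, set
$$f(v)=\big(1-2\,\mathrm{dist}(v,U_c)/L\big)_+$$
for $v$ in class $c$, using Hamming distance. By the assumption on the $U_c$, the function $f$ vanishes at one end of every edge. Hence $p=\gamma+(1-3\gamma)f$ lies in $D$, and $\mathcal B(p)\ge-k^2h(\gamma)$.

Let $p^j$ be the average of $p$ over all but the first $j$ coordinates in $S$, and let $\Delta_j=p^j-p^{j-1}$. Every $p^j$ lies in the corresponding set $D$, because the fibers over an edge are perfectly matched. Moreover $|\Delta_j|\le2/L$, and $\sum_j\|\Delta_j\|^2\le k$ by orthogonality.

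Expand $\mathcal B(p^j)$ around $p^{j-1}$. Viewing $p^{j-1}$ on the larger product does not change its Bethe entropy. The linear term vanishes, since the gradient is constant in the new coordinate. Third derivatives of $h$ and $I$ are bounded on the relevant range, so (4) gives
$$\mathcal B(p^j)\le\mathcal B(p^{j-1})+(\gamma+C_0/L)\|\Delta_j\|^2,$$
where $C_0$ depends only on $k$ and $\gamma$.

Take $L\ge2000kC_0$ and sum over $j$. We obtain $\mathcal B(p^0)\ge-10^{-3}$ for every $T$. Since $I(s,t)\ge st$, the vector $b=p^0$ is admissible. Finally, $b_c\ge(1-3\gamma)u_c\ge u_c/2$. ∎

**The features.** Fix $r\ge2$. Take $s$ large, $p=1/2-1/s$ and $\delta=1/(2k)$. Take $g$ from Lemma B.3, $H^*$ from Lemma B.2, and $H_1,\dots,H_{rs}$ from Lemma C.1. Split the indices into $r$ blocks of size $s$.

The pointer consists of independent uniform vertices $v_i\in V_y(H_i)$. The table consists of independent subsets $w_i\subseteq V_y(H_i)$ with law $\mu_p$. For symbols of different classes:

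- Two pointers are *linked* in a block if $v_iv_i'$ is an edge for all but at most $L$ of its indices.
- Two tables are *linked* in a block if $w_i$ and $w_i'$ touch for none of its indices.

In either feature, two symbols are adjacent if they are linked in at least $r-1$ blocks.

**Each feature alone.** Take an independent set. Let $u_c^{(j)}$ be the measure of the projection of its class-$c$ part that forgets block $j$. Two projected symbols of different classes still fail to be linked in some block.

For pointers, Lemma C.1 therefore applies. For tables, Lemma B.3 applies, with $H$ the disjoint union of the remaining lifts. In both cases Lemma B.1, with $\beta=1/(r-1)$ and Jensen's inequality for tables, gives
$$\sum_c\big(u_c^{(j)}\big)^{r/(r-1)}\le8r+4 .$$
By the Loomis–Whitney and AM–GM inequalities, the weight of the independent set is at most
$$\sum_c\prod_{j=1}^r\big(u_c^{(j)}\big)^{1/(r-1)}\le\frac1r\sum_{j=1}^r\sum_c\big(u_c^{(j)}\big)^{r/(r-1)}\le8r+4 .$$

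**The two together.** Call a block *good* if $v_i\in w_i$ for more than $(s+L)/2$ of its indices. Protect an input if more than $r/2+1$ of its blocks are good.

Two protected inputs of different classes share at least three good blocks. If they were adjacent in both features, one of these blocks would be linked in both. In that block, more than $L$ indices satisfy both $v_i\in w_i$ and $v_i'\in w_i'$. For one of them $v_iv_i'$ is an edge, so the tables touch, which is a contradiction.

All protected inputs can thus be classified robustly. As $s\to\infty$, their probability tends to
$$\Pr[\mathrm{Bin}(r,1/2)>r/2+1]=1/2-O(r^{-1/2}).$$
Taking $r=\lfloor(M-4)/8\rfloor$ proves the lower bound for $M\ge20$. Enlarging $C$ covers smaller $M$. ∎

### C.2 The upper bound

Fix $M$ and $\gamma\in(0,1/10)$, and suppose $a(k,M)>1/2+5\gamma$ for arbitrarily large $k$. Let the two features have laws $P_c$ and $P_c'$. By (1), at least $\gamma k$ classes have mutually conflict-free sets $A_c$ with $(P_c\otimes P_c')(A_c)\ge1/2+4\gamma$. We keep only these classes. Call a set of classes *large* if its size tends to infinity with $k$. All constants below depend only on $M$ and $\gamma$.

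**Claim.** *For either feature, suppose $t=\lfloor2M/\beta\rfloor+1$ classes have sets $X_c$ of probability at least $\beta$. Then for two of them, the laws restricted to these sets have a partial coupling of mass at least $\beta/(2t)$.*

Otherwise, delete a cover of mass less than $\beta/(2t)$ for each pair. The remaining sets are conflict-free and have total probability greater than $t\beta/2>M$, contradicting (1).

**Coupling the second feature.** Let $X_c'$ be the set of $x'$ whose section of $A_c$ has $P_c$-measure at least $1/2+3\gamma$. Then $P_c'(X_c')\ge\gamma$. By the claim and Ramsey's theorem, there is a large set of classes in which every pair has a partial coupling of constant mass on $X_c'\times X_{c'}'$.

Normalize this coupling to have mass one. Its class-$c$ marginal has a density $\rho_{cc'}$ with respect to $P_c'$ that is bounded by a constant. Put
$$\psi_{cc'}(x)=\int\mathbf 1_{A_c}(x,x')\,\rho_{cc'}(x')\,dP_c'(x').$$
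This function takes values in $[0,1]$ and has mean at least $1/2+3\gamma$. Since the sets $A_c$ are conflict-free,
$$\psi_{cc'}(x)+\psi_{c'c}(\tilde x)\le1\quad\text{whenever $x$ and $\tilde x$ conflict.} \tag{5}$$

**Removing the dependence on the pair.** Let $\beta'$ be the mass given by the claim for $\beta=\gamma^2$. Choose $\zeta>0$ with $\zeta^2/\gamma^2<\beta'/2$.

The integral operator with kernel $\mathbf 1_{A_c}$ has Hilbert–Schmidt norm at most $1$, so it is within $n^{-1/2}$ in operator norm of an operator of rank at most $n$. For each $c$, the functions $\psi_{cc'}$ are therefore covered by a constant number of $\zeta$-balls in $L^2(P_c)$, centered at members of this family.

Color each pair $c<c'$ by the indices of the balls containing $\psi_{cc'}$ and $\psi_{c'c}$. Ramsey's theorem gives a large set of classes, with centers $\psi_c^+$ and $\psi_c^-$, such that
$$\|\psi_{cc'}-\psi_c^+\|_2\le\zeta\quad\text{and}\quad\|\psi_{c'c}-\psi_{c'}^-\|_2\le\zeta\qquad\text{for all }c<c'.$$

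**Coupling the first feature.** The sum $\psi_c^++\psi_c^-$ is at most $2$ and has mean at least $1+6\gamma$. So it is at least $1+3\gamma$ with probability at least $3\gamma$. On this event, round $\psi_c^+-\gamma$ down to a multiple $\theta$ of $\gamma$. At most $1/\gamma$ values occur, so for one of them the set
$$X_c=\{\psi_c^+\ge\theta+\gamma,\ \ \psi_c^-\ge1-\theta+\gamma\}$$
has probability at least $\gamma^2$. Pass to a large set of classes sharing the same $\theta$.

By the claim, some $c<c'$ have a partial coupling of mass at least $\beta'$ on $X_c\times X_{c'}$. By Chebyshev's inequality, each of the events $|\psi_{cc'}-\psi_c^+|\ge\gamma$ and $|\psi_{c'c}-\psi_{c'}^-|\ge\gamma$ has probability less than $\beta'/2$. Some conflicting pair in $X_c\times X_{c'}$ avoids both. For this pair, $\psi_{cc'}(x)>\theta$ and $\psi_{c'c}(\tilde x)>1-\theta$, contradicting (5). ∎
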